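# Averaged Benders Cuts and the Limits of MILP Oracles for Mixed Integer Bilevel Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Most cuts for mixed integer bilevel linear optimization problems (MIBLPs) are generated by solving mixed integer linear problems (MILPs). We ask how strong such cuts can be, for bounded MIBLPs whose linking variables are integer and whose leader constraints contain no follower variables. In the first part of the paper, we introduce *averaged Benders cuts*. Their closure requires the follower to do as well, on average, as with any fixed and always feasible choice of its integer variables. A randomized procedure with an MILP oracle matches this closure, up to a tolerance, in pseudo-polynomial time.

In the second part, we show that the closure marks an exact threshold for every such instance. Take a valid inequality and sum it over $D$ independent copies of the instance. If the inequality is valid for the closure, the sum is a single averaged Benders cut, even after redundant constraints with auxiliary variables are imposed on the follower's integer variables. Otherwise, unless the polynomial hierarchy collapses, no method using an MILP oracle has polynomial-size proofs of the sum for all such formulations. In this case, a proof by improving solutions needs $e^{(\rho+o(1))D}$ of them even in the original formulation, where $\rho>0$ is given by a mutual information formula. We derive consequences for zero-sum problems, for interdiction, and for the relative strength of known cuts.

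## 1 Introduction

In a bilevel optimization problem, a leader decides first and a follower responds optimally. With integer variables, these problems are $\Sigma_2^p$-hard (Jeroslow, 1985), as are many structured special cases (Grüne and Wulf, 2023). They are usually solved by branch-and-cut, following DeNegre and Ralphs (2009). The relaxation ignores the optimality of the response, and cuts must restore it.

Many classes of cuts are available. Fischetti et al. (2017, 2018) derived intersection cuts from improving solutions (ISICs) and improving directions (IDICs), and Battista and Ralphs (2025) studied closures of the latter. Zeng and An (2014) and Bolusani and Ralphs (2022) bound the follower's value by fixing its integer variables. Caprara et al. (2016) and Fischetti et al. (2019) developed Benders cuts for interdiction. Recent proposals include the Lagrangian inequalities of Zhou et al. (2025) and the flow-based cuts of Vasquez et al. (2026).

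Tahernejad and Ralphs (2025) classified and compared the main classes. In their Section 4.5, they argue that MILP subproblems are unlikely to yield strong inequalities in general, and they leave open how stronger ones might be generated efficiently. Worst-case hardness shows that some valid inequalities are out of reach, but does not say which. We identify them for bounded MIBLPs with integer linking variables and no follower variables in the leader's constraints, in the following sense.

Section 3 associates with each instance a polytope $\mathcal R$, the closure of the averaged Benders cuts. One procedure with an MILP oracle approximately attains its bound on all instances (Theorem 1). Section 4 contains the main result (Theorem 2). Unless $\Sigma_2^p=\Pi_2^p$, the sum of a valid inequality over independent copies has short oracle-checkable proofs, under every redundant extension of the constraints on the follower's integer variables, **if and only if** the inequality is valid for $\mathcal R$. This covers cuts of any rank, branching, and classes of cuts not yet invented.

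Two further results are proved in that section. For zero-sum classes with nonnegative integer values that are closed under these constructions, the approximation threshold in pseudo-polynomial time with an MILP oracle is the worst-case gap of $\mathcal R$ (Corollary 1). For monotone interdiction with $n$ items, one budget and profits in $[0,1]$, no copies are needed: the classical Benders bound cannot be improved by $\varepsilon n$ on all such formulations, again unless the hierarchy collapses (Theorem 3).

Section 5 uses no complexity assumption. It determines the exact exponential number of improving solutions needed to pass beyond $\mathcal R$ on independent copies (Theorem 4). For every pure integer instance with $\mathcal R$ larger than the bilevel hull, this separates IDICs exponentially from ISICs and several other classes on such copies (Corollary 2). It offers one explanation for the advantage of IDICs reported by Tahernejad and Ralphs.

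Several ideas come from elsewhere. The condition defining $\mathcal R$ is the no-regret condition of Hannan (1957), and Theorem 1 applies an algorithm of Fortnow et al. (2008). Encoding a witness so that only a short list of candidates remains is a technique of Umans (1999) and Mossel and Umans (2002). The conversion of relaxation gaps into hardness is modeled on Raghavendra (2008). Theorem 4 uses the covering argument of rate-distortion theory (Berger, 1971).

## 2 Mixed Integer Bilevel Optimization

### 2.1 Formulation and Assumptions

Write the follower's decision as $y=(u,v)$, with $u$ integer and $v$ continuous. An instance $I$ has the form

$$
\min\Big\{cx+d^1y \;\Big|\; x\in X,\;\; y\in\operatorname{argmin}\{d^2y \mid u\in U,\ Ax+Gu+Hv\ge b\}\Big\}.
$$

The set $X$ is given by linear constraints and integrality conditions. The set $U$ is given by *private constraints*. These are linear constraints on $u$ and on binary auxiliary variables that occur nowhere else. We omit the auxiliary variables from the notation.

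Let $\mathcal S$ be the set of points $p=(x,u,v)$ with $x\in X$, $u\in U$ and $Ax+Gu+Hv\ge b$. Let $\mathcal F\subseteq\mathcal S$ be the bilevel feasible region. The following assumptions hold throughout.

**Assumption 1.** The data are rational, all variables have explicit finite bounds, and $\mathcal S\neq\emptyset$. In particular, $U$ is finite.

**Assumption 2.** The linking variables $x_L$, those with a nonzero column in $A$, are integer.

**Assumption 3.** As in the formulation above, the leader's constraints contain no follower variables.

### 2.2 Regret

For $u'\in U$ and $p=(x,y)$, define

$$
\psi_{u'}(x)=\min_v\{d^2(u',v)\mid Ax+Gu'+Hv\ge b\},\qquad \Delta_{u'}(p)=d^2y-\psi_{u'}(x).
$$

We call $\Delta_{u'}(p)$ the *regret* of $p$ with respect to $u'$. It is $-\infty$ if $u'$ has no feasible completion at $x$. Let

$$
\mathcal T=\{p=(x,u,v)\in\mathcal S\mid \Delta_u(p)=0\}
$$

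be the set of points whose continuous part is optimal for their integer part. Then

$$
\mathcal F=\{p\in\mathcal T\mid \Delta_u(p)\le0\ \ \forall u\in U\}.
$$

Fixing all integer variables divides $\mathcal T$ into finitely many rational polytopes, which we call *pieces*. Every regret is constant on each piece. Let $V$ be the finite set of vertices of the pieces.

We call $u\in U$ *safe* if $\Delta_u$ is finite on all of $\mathcal T$, and write $U^0$ for the set of safe vectors.

### 2.3 Powers, Reformulations and Proofs

The *power* $I^D$ consists of $D$ independent copies of $I$, with objectives added at each level. Its feasible region is $\mathcal F^D$, and its regrets are $\Delta_{\mathbf u}(\mathbf p)=\sum_i\Delta_{u^i}(p^i)$. For a rational inequality $\pi p\ge\beta$, let $(\pi,\beta)^D$ denote the inequality

$$
\sum_{i=1}^D\pi p^i\ge D\beta .
$$

**Definition 1.** An *extension* of an instance is obtained by adding private constraints, possibly with new auxiliary variables. It is a *reformulation* if the set $U$ is unchanged.

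A reformulation has the same sets $\mathcal S$, $\mathcal T$ and $\mathcal F$ as the original instance.

**Definition 2.** A *proof system* is a polynomial-time algorithm with an MILP oracle that receives an instance, an inequality and a string called a proof. It accepts only if the inequality is valid for the bilevel feasible region.

An MILP oracle is polynomially equivalent to an NP oracle. A run of any correct branch-and-cut algorithm gives a proof whose length is polynomial in the work done outside the oracle. The definition does not require that proofs be easy to find.

### 2.4 Types

The *type* of a word of length $D$ over a fixed finite alphabet is its empirical distribution. The *joint type* of two words is the type of their sequence of pairs. There are polynomially many types. Write $\mathrm I(J)$ for the mutual information of a joint distribution $J$, with natural logarithms.

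We use one standard fact (Csiszár and Körner, 2011, Chapter 2). Let $J$ be a joint type, and fix a word whose type is one marginal of $J$. Among the words whose type is the other marginal, the fraction having joint type $J$ with the fixed word is

$$
e^{-D\,\mathrm I(J)+O(\log D)}, \tag{1}
$$

uniformly in $J$.

## 3 Averaged Benders Cuts

### 3.1 The Closure

**Definition 3.** The inequality $\pi p\ge\beta$ is an *averaged Benders cut* if there are multipliers $\lambda_u\ge0$ such that

$$
\pi p+\sum_{u\in U^0}\lambda_u\Delta_u(p)\ge\beta\qquad\forall p\in\mathcal T. \tag{2}
$$

These cuts are valid because regrets are nonpositive on $\mathcal F$. They also form a proof system. Given the vectors $u$ with $\lambda_u>0$, the oracle can check that they lie in $U$ and that no point of $\mathcal T$ violates (2). An unsafe $u$ would produce a violation.

For $\varepsilon\ge0$, define

$$
\mathcal R_\varepsilon=\{\mathbb E_\mu\, p\mid \mathbb E_\mu\Delta_u\le\varepsilon\ \ \forall u\in U^0\},\qquad \mathcal R=\mathcal R_0,
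$$

where $\mu$ ranges over finitely supported distributions on $\mathcal T$. For given $\pi$, let $z_{\mathcal F}$, $z_{\mathcal R}$ and $z_\varepsilon$ be the minima of $\pi p$ over $\mathcal F$, $\mathcal R$ and $\mathcal R_\varepsilon$.

**Proposition 1.** *The set $\mathcal R$ is a rational polytope containing $\mathcal F$. An inequality is valid for $\mathcal R$ if and only if it is an averaged Benders cut.*

*Proof.* Point masses show that $\mathcal F\subseteq\mathcal R$, and $\mathcal F\ne\emptyset$ by Assumptions 1 and 3. Since regrets are constant on pieces, we may restrict $\mu$ to $V$. Thus $\mathcal R$ is a linear image of a rational polytope, and

$$
z_{\mathcal R}=\min\Big\{\sum_{p\in V}\mu_p\,\pi p \;\Big|\; \mu\ge0,\ \sum_p\mu_p=1,\ \sum_p\mu_p\Delta_u(p)\le0\ \ \forall u\in U^0\Big\}.
$$

The dual maximizes $\beta$ subject to $\lambda\ge0$ and (2) on $V$, which is equivalent to (2) on $\mathcal T$. ∎

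**Discussion.** In three cases, $\mathcal R$ has a familiar form.

- *Pure integer followers.* Here $\mathcal R$ is $\operatorname{conv}(\mathcal S)$ intersected with $d^2y\le\min_{u\in U^0}d^2u$. Constant bounds on $d^2y$ were studied by Tahernejad (2019).
- *Monotone interdiction.* Let the follower maximize $dv$, where $d\ge0$, subject to $u\in U\subseteq\{0,1\}^n$, $0\le v\le u$ and $v\le\mathbf 1-x$, with $x$ binary. Every $u$ is safe and every regret is affine. Hence $\mathcal R$ is $\operatorname{conv}(\mathcal T)$ intersected with the Benders interdiction cuts $dv\ge\sum_id_iu_i(1-x_i)$, $u\in U$. Keeping $u$ separate from $v$ ensures that every extension is again monotone.
- *Zero-sum problems.* If $d^1=-d^2$ and $U^0\neq\emptyset$, the bound on the leader's objective is $\min_\mu\max_{u\in U^0}\mathbb E_\mu[cx-\psi_u(x)]$. This is the value of the game in which $x$ and a safe $u$ are chosen simultaneously.

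**Example.** Let $x,u\in\{0,1\}$, and let the follower minimize $v$ subject to $|x-u|\le v\le1$. Then $v=0$ on $\mathcal F$. The multipliers $\lambda_0=\lambda_1=\frac12$ give the cut $v\le\frac12$. The uniform distribution on $\mathcal T$ shows that no smaller right-hand side is valid for $\mathcal R$.

### 3.2 Generation

We use the following result of Fortnow et al. (2008). Given a Boolean circuit computing the 0–1 payoff matrix of a zero-sum game, and $\delta>0$, a zero-error randomized algorithm with an NP oracle finds $\delta$-optimal mixed strategies of polynomial support. Its expected time is polynomial in the circuit size and $1/\delta$.

The result extends to payoffs $a\in[0,1]$. Let each player append a residue modulo a power of two $N$, and pay $1$ when the sum of the residues modulo $N$ is below $\lfloor Na\rfloor$. Either player can make that sum uniform, so discarding the residues loses at most $1/N$.

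**Theorem 1.** *Let an instance, a rational vector $\pi$, a rational $\varepsilon\in(0,1]$ and an integer $K\ge1$ be given, with $|\pi p|\le K$ and $|d^2y|\le K$ on $\mathcal S$. A randomized algorithm with an MILP oracle finds $\beta\ge z_\varepsilon-\varepsilon$ such that $\pi p\ge\beta$ is valid for $\mathcal F$. Its expected time is polynomial in the input size, $K$ and $1/\varepsilon$.*

*Proof.* Finite regrets lie in $[-2K,2K]$. Put $\bar\Delta_u=\max\{\Delta_u,-2K\}$, and add a null action $\circ$ with $\bar\Delta_\circ=0$. Consider the game in which a minimizer chooses $p\in\mathcal T$, a maximizer chooses $u\in U\cup\{\circ\}$, and the payoff is

$$
a(p,u)=\pi p+\frac{2K}{\varepsilon}\,\bar\Delta_u(p).
$$

Encode actions, with their auxiliary variables, by strings of a polynomial length sufficient for all of $V$ and $U$. Invalid strings stand for a fixed point of $\mathcal T$ or for $\circ$. Linear programming checks the strings and evaluates the payoff in polynomial time.

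The value of the game is at least $z_\varepsilon$. Indeed, if a mixed strategy $\mu$ has $\mathbb E_\mu\Delta_u\le\varepsilon$ for all safe $u$, then $\circ$ earns at least $z_\varepsilon$. Otherwise some safe $u$ earns more than $-K+2K\ge z_\varepsilon$.

After rescaling, the cited algorithm gives a strategy $\lambda$ of the maximizer with

$$
\min_{p\in\mathcal T}\sum_u\lambda_ua(p,u)\ge z_\varepsilon-\varepsilon/2.
$$

Here we use that the minimum is attained on $V$. Binary search with the oracle finds a $\beta$ at most $\varepsilon/2$ below this minimum. Since $a(p,u)\le\pi p$ on $\mathcal F$, the inequality is valid. ∎

**Discussion.** Apply Theorem 1 to a reformulation of $I^D$, with the inequality and the follower's objective divided by $D$. If $u$ is safe for $I$, then $(u,\dots,u)$ is safe for the reformulation. Averaging over the copies therefore maps its set $\mathcal R_\varepsilon$ into that of $I$. Also, $z_\varepsilon\to z_{\mathcal R}$ as $\varepsilon\to0$, by compactness. For fixed $I$ and $\beta<z_{\mathcal R}$, the procedure thus proves $(\pi,\beta)^D$ in expected polynomial time without recognizing the copies.

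## 4 Limits of Cut Generation

We now show that any point of $\mathcal R$ outside the bilevel hull can be turned into a hardness result. The point is the mean of a distribution, and we use sequences with approximately that distribution to encode the candidate witnesses of a quantified formula. A follower solution can improve on only a few of these sequences. We then permit that solution only together with refutations of the corresponding candidates.

### 4.1 Two Lemmas

**Lemma 1.** *Suppose $\pi p\ge\beta$ is valid for $\mathcal F$ but not for $\mathcal R$. Then there is a rational distribution $\mu$ on $V$ with $\mathbb E_\mu\pi p<\beta$ and $\mathbb E_\mu\Delta_u\in[-\infty,0)$ for every $u\in U$.*

*Proof.* Let $\mu_0$ be a rational optimal solution of the linear program in Proposition 1. Since $\mathbb E_{\mu_0}\pi p<\beta$, its support is not contained in $\mathcal F$. Let $\nu$ be uniform on $V\cap\mathcal F$. By Assumption 3, every value of $x_L$ that occurs in $\mathcal T$ occurs in the support of $\nu$.

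If $u$ is unsafe, it follows that $\mathbb E_\nu\Delta_u=-\infty$. If $u$ is safe, then $\mathbb E_\nu\Delta_u\le0$, with equality only if $u$ is an optimal response to every such $x_L$. In that case $\Delta_u\ge0$ on $\mathcal T$, with equality exactly on $\mathcal F$. This contradicts $\mathbb E_{\mu_0}\Delta_u\le0$.

Hence $\mathbb E_\nu\Delta_u<0$ for all $u$. Take $\mu=(1-\theta)\mu_0+\theta\nu$ for a small rational $\theta>0$. ∎

The second lemma is a concatenated code of a standard kind. It uses the algorithm of Guruswami and Sudan (1999). Given $N$ distinct points of $\mathbb F_q^2$ and positive integers $\kappa,t$ with $t^2>\kappa N$, this algorithm lists all polynomials of degree at most $\kappa$ whose graphs contain at least $t$ of the points. It runs in time polynomial in $N$ and $q$.

**Lemma 2.** *Fix a rational distribution $\mu$ on a finite set $V$ and a rational $\delta\in(0,1]$. For each $k$ there are $D=\Theta(k)$ and a map $w\mapsto\mathbf p(w)$ from $\{0,1\}^k$ to $V^D$, computable in polynomial time, with the following properties.*

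1. *Every $\mathbf p(w)$ has type $\mu$.*
2. *For $w\ne w'$, the joint type of $\mathbf p(w)$ and $\mathbf p(w')$ is within $\ell_1$-distance $\delta$ of $\mu\times\mu$.*
3. *Given rational functions $g_1,\dots,g_D:V\to[-1,1]$ with $\mathbb E_\mu g_i\le0$, all $w$ with $\sum_ig_i(p^i(w))\ge\delta D$ can be listed in polynomial time.*

*Proof.* Put $\eta=\delta^2/(8|V|)$. Let $q$ be the least power of two for which $\kappa=\lfloor\eta\delta^2q/5\rfloor$ satisfies $\kappa\log_2q\ge k$. Then $q\log q=\Theta(k)$. Read $w$ as the coefficients of a polynomial $f_w$ over $\mathbb F_q$ of degree less than $\kappa$.

We choose words $c_\sigma\in V^m$ of type $\mu$, one for each $\sigma\in\mathbb F_q$, whose pairwise joint types are within $\eta$ of $\mu\times\mu$. By (1) and Pinsker's inequality, each chosen word excludes at most a fraction $e^{-m\eta^2/2+O(\log m)}$ of the words of type $\mu$. Greedy selection therefore succeeds for some $m=\Theta(\log q)$ divisible by the denominators of $\mu$. It takes polynomial time, since $|V|^m=q^{O(1)}$.

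Let $\mathbf p(w)$ be the concatenation of the words $c_{f_w(\alpha)}$, $\alpha\in\mathbb F_q$. Then $D=qm=\Theta(k)$, and Property 1 holds. Distinct polynomials agree at fewer than $\kappa$ points, so the distance in Property 2 is at most $\eta+2\kappa/q\le\delta$.

For Property 3, fix a segment $\alpha$ and number its functions $g_1,\dots,g_m$. Call $(\alpha,\sigma)$ *heavy* if $\frac1m\sum_jg_j(c_\sigma(j))\ge\delta/2$. Suppose $\ell$ symbols are heavy at $\alpha$. Define $e_\sigma(j)=\mathbf 1_{c_\sigma(j)}-\mu\in\mathbb R^V$. Then

$$
\frac1m\sum_j\langle e_\sigma(j),e_{\sigma'}(j)\rangle=\frac{|\{j\mid c_\sigma(j)=c_{\sigma'}(j)\}|}{m}-\|\mu\|_2^2 .
$$

This is at most $1$ if $\sigma=\sigma'$, and at most $\eta$ otherwise. Each heavy symbol has $\frac1m\sum_j\langle g_j,e_\sigma(j)\rangle\ge\delta/2$, and $\|g_j\|_2^2\le|V|$. Summing over heavy symbols and applying the Cauchy–Schwarz inequality gives

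$$
(\ell\delta/2)^2\le|V|(\ell+\eta\ell^2),
$$

so $\ell\le1/\eta$.

There are thus $N\le q/\eta$ heavy pairs, and they can be found by enumeration. If $\sum_ig_i(p^i(w))\ge\delta D$, then $(\alpha,f_w(\alpha))$ is heavy for at least $\delta q/2$ values of $\alpha$. Since $(\delta q/2)^2>\kappa N$, the Guruswami–Sudan algorithm lists $f_w$. We test each listed candidate directly. ∎

### 4.2 The Dichotomy

A *sentence* is a formula $\Phi=\exists w\in\{0,1\}^k\ \forall s\ \varphi(w,s)$, where $\varphi$ is a Boolean formula. Deciding that a sentence is false is $\Pi_2^p$-complete. We call $w$ *refuted* if $\varphi(w,s)$ is false for some $s$.

**Theorem 2.** *Fix an instance $I$ satisfying Assumptions 1–3 and a rational inequality $\pi p\ge\beta$ valid for $\mathcal F$.*

*(a) If the inequality is valid for $\mathcal R$, then $(\pi,\beta)^D$ is an averaged Benders cut with at most $|U^0|$ nonzero multipliers, for every reformulation of every power $I^D$.*

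*(b) Otherwise, a polynomial-time map sends each sentence $\Phi$ to an extension $I_\Phi$ of $I^D$, where $D=\Theta(k)$, such that*

- *if $\Phi$ is false, then $I_\Phi$ is a reformulation of $I^D$;*
- *if $\Phi$ is true, then a bilevel feasible point of $I_\Phi$ violates $(\pi,\beta)^D$.*

*In case (b), unless $\Sigma_2^p=\Pi_2^p$, no proof system has proofs of $(\pi,\beta)^D$ of length polynomial in the input size for all reformulations of the powers of $I$.*

*Proof.* (a) Take rational multipliers $\lambda$ from Proposition 1. Give the safe vector $(u,\dots,u)$ the multiplier $\lambda_u$, and sum (2) over the copies.

(b) Take $\mu$ from Lemma 1. Since $U$ and $V$ are finite, there are rationals $M\ge\gamma>0$ such that $\bar\Delta_u=\max\{\Delta_u,-M\}$ satisfies

$$
|\bar\Delta_u|\le M\ \text{ on }V,\qquad \mathbb E_\mu\bar\Delta_u\le-\gamma\qquad\forall u\in U. \tag{3}
$$

Apply Lemma 2 with $\delta=\gamma/(2M)$. Let $\mathbf u(w)\in U^D$ be the follower's integer part of $\mathbf p(w)$. We say that $\mathbf u\in U^D$ *beats* $w$ if $\Delta_{\mathbf u}(\mathbf p(w))>0$.

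*Step 1: the strings beaten by $\mathbf u$ can be listed in polynomial time.* Put $g_i=(\bar\Delta_{u^i}+\gamma)/(2M)$. By (3), these functions take values in $[-1,1]$ and have nonpositive means. If $\mathbf u$ beats $w$, then $\sum_ig_i(p^i(w))>\delta D$, because $\bar\Delta\ge\Delta$. Apply Property 3 and test each string on the list.

*Step 2: $\mathbf u(w)$ beats no string.* It does not beat $w$, since $\mathbf p(w)\in\mathcal T^D$ has zero regret with respect to its own integer part. For $w'\neq w$, Property 2 and (3) give

$$
\frac1D\sum_i\bar\Delta_{u^i(w)}\big(p^i(w')\big)\le-\gamma+M\delta<0 .
$$

*Step 3: the extension.* Define

$$
U_\Phi=\{\mathbf u\in U^D\mid\text{every string beaten by }\mathbf u\text{ is refuted}\}.
$$

By Step 1, this condition has a polynomial-time verifier, whose certificate consists of one refuting assignment for each beaten string. Write the verifier as a Boolean circuit in the certificate and the binary digits of $\mathbf u$. Describe its gates by linear inequalities in auxiliary binary variables, and require output $1$. Adding these private constraints to $I^D$ gives $I_\Phi$ in polynomial time.

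*Step 4: correctness.* If $\Phi$ is false, every string is refuted, so $U_\Phi=U^D$.

If $\Phi$ is true, let $w$ be unrefuted. By Step 2, $\mathbf u(w)\in U_\Phi$. By the definition of $U_\Phi$, none of its members beats $w$. Hence $\mathbf p(w)$ is bilevel feasible for $I_\Phi$. Property 1 gives $\sum_i\pi p^i(w)=D\,\mathbb E_\mu\pi p<D\beta$.

Finally, suppose a proof system had the short proofs described. Then $\Phi$ would be false exactly when $(\pi,\beta)^D$ has a short accepted proof for $I_\Phi$. This would give $\Pi_2^p\subseteq\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^p$. ∎

**Discussion.** Part (b) applies to every rational $\beta\in(z_{\mathcal R},z_{\mathcal F}]$. It therefore rules out closing any fixed positive fraction of the gap left by $\mathcal R$. Since $D=\Theta(k)$, it is also quantitative. Proofs of length $2^{o(D)}$ times a polynomial in the input size would give every false sentence an oracle-checkable refutation of length $2^{o(k)}\operatorname{poly}(|\Phi|)$.

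The theorem does not prevent a solver from passing beyond $\mathcal R$ on a particular formulation. It shows that such progress must depend on how $U$ is described. Section 5.2 exhibits this dependence for IDICs.

### 4.3 Zero-sum Problems

The next consequence concerns ordinary worst-case approximation.

**Assumptions.**

- $\mathcal C$ is a class of instances with $d^1=-d^2$, and $\pi$ is the leader's objective.
- In every instance of $\mathcal C$, this objective is nonnegative on $\mathcal S$ and $z_{\mathcal F}$ is an integer.
- $\mathcal C$ is closed under powers and under extensions that leave $\mathcal S$ nonempty.

An *$\alpha$-approximation* is a zero-error randomized algorithm with an MILP oracle that returns a number in $[z_{\mathcal F}/\alpha,\,z_{\mathcal F}]$. Its expected time must be polynomial in the input size and the bound $K$ of Theorem 1.

**Corollary 1.** *Let $\alpha^*$ be the supremum of $z_{\mathcal F}/z_{\mathcal R}$ over the instances in $\mathcal C$ with $z_{\mathcal F}>0$. Under the stated assumptions, $\mathcal C$ has an $\alpha$-approximation for every $\alpha>\alpha^*$. Unless $\Sigma_2^p=\Pi_2^p$, it has none for $1\le\alpha<\alpha^*$.*

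*Proof.* We first show that $z_\varepsilon\ge z_{\mathcal R}-\varepsilon$. Let $\mu$ attain $z_\varepsilon$. If no safe vector has positive expected regret, we are done. Otherwise, let $u^*$ be a safe vector with the largest expected regret. Replace the follower's decision at each point by $u^*$ and an optimal completion. The expected regret of each safe $u$ becomes $\mathbb E_\mu\Delta_u-\mathbb E_\mu\Delta_{u^*}\le0$, and the objective increases by $\mathbb E_\mu\Delta_{u^*}\le\varepsilon$.

Theorem 1 therefore gives a valid bound $\beta\ge z_{\mathcal R}-2\varepsilon$. For $\alpha>\alpha^*$, choose $2\varepsilon\le1/\alpha^*-1/\alpha$ and return $\max\{\beta,0\}$. This suffices because $z_{\mathcal F}$ is zero or at least one.

For $\alpha<\alpha^*$, choose $I\in\mathcal C$ and a rational $\beta$ with $z_{\mathcal R}<\beta\le z_{\mathcal F}/\alpha$. The instances $I_\Phi$ belong to $\mathcal C$ and admit $K=O(D)$. An $\alpha$-approximation returns at least $D\beta$ exactly when $\Phi$ is false. Guessing its random bits gives $\Pi_2^p\subseteq\Sigma_2^p$. ∎

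### 4.4 Interdiction Problems

For interdiction, the individual items can take the place of the copies.

**Assumptions.**

- $I_n$ is a monotone interdiction instance with $n$ items, in the form of Section 3.1, with $d\in[0,1]^n$ and $0\in U$.
- The leader minimizes $dv$ over $x\in\{0,1\}^n$ with $ax\le B$, where $a\ge0$ and $B\ge0$.
- $I_n$ can be constructed in time polynomial in $n$.

The Benders interdiction cuts give the bound

$$
z_n=\min_{x\in[0,1]^n,\ ax\le B}\ \max_{u\in U}\ \sum_id_iu_i(1-x_i).
$$

The ellipsoid method computes $z_n$ and a minimizer $\hat x$ in polynomial time with an MILP oracle (Grötschel et al., 1988).

**Theorem 3.** *Fix any such sequence $(I_n)$ and a rational $\varepsilon>0$. Unless $\Sigma_2^p=\Pi_2^p$, no proof system has polynomial-size proofs of $dv\ge z_n+\varepsilon n$ for all reformulations of $I_n$ and all sufficiently large $n$.*

*Proof.* Let $h=\lceil2/\varepsilon\rceil$. Given $\Phi$, apply Lemma 2 to the uniform distribution on $\{0,\dots,h-1\}$ with $\delta=1/h$, and take $n=D$. Padding $\Phi$ with unused variables makes $n$ sufficiently large. Put $j_i=\lfloor h\hat x_i\rfloor$. For each shift $t\in\{0,\dots,h-1\}$, define $x(w,t)\in\{0,1\}^n$ by

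$$
x_i(w,t)=1\iff\big(p^i(w)+t\big)\bmod h<j_i .
$$

The average of $x_i(w,t)$ over $t$ is $j_i/h\le\hat x_i$. For every $w$, some shift therefore satisfies the budget.

We now say that $u$ beats $w$ if, for some $t$,

$$
\sum_id_iu_i\big(j_i/h-x_i(w,t)\big)\ge n/h .
$$

For fixed $t$, each summand is a function of $p^i(w)$ with mean zero and values in $[-1,1]$. Property 3 thus lists the beaten strings in polynomial time. Form $U_\Phi\subseteq U$ as in Step 3 above, and note that $0\in U_\Phi$.

If $\Phi$ is false, then $U_\Phi=U$. If $w$ is unrefuted, choose a shift $t$ that satisfies the budget. Every $u\in U_\Phi$ then has

$$
\sum_id_iu_i\big(1-x_i(w,t)\big)<\sum_id_iu_i(1-j_i/h)+\frac nh\le z_n+\frac{2n}h\le z_n+\varepsilon n,
$$

so the inequality is invalid for the extension. The construction takes polynomial time with an NP oracle. As in Theorem 2, short proofs would imply $\Pi_2^p\subseteq\Sigma_2^p$. ∎

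## 5 Comparing Classes of Cuts

### 5.1 The Number of Improving Solutions

We now consider $I^D$ in its original formulation. Let $N_D$ be the least size of a set $W\subseteq U^D$ for which $(\pi,\beta)^D$ is valid on

$$
\{\mathbf p\in\mathcal T^D\mid\Delta_{\mathbf u}(\mathbf p)\le0\ \ \forall\mathbf u\in W\}.
$$

This counts the follower solutions needed when each is used to its full strength and all MILP reasoning is free. In case (a) of Theorem 2, $N_D\le|U^0|$.

For a distribution $\mu$ on $V$, define

$$
\rho(\mu)=\min\{\mathrm I(J)\mid J\text{ is a distribution on }V\times U\text{ with first marginal }\mu,\ \ \mathbb E_J\,\Delta_u(p)\ge0\}.
$$

This is the least information about $p$ that an alternative response needs in order to match the cost of $p$ on average. The constraint excludes pairs with regret $-\infty$ and defines a compact set. That set is nonempty, since $p$ can be paired with an optimal response.

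**Theorem 4.** *Under Assumptions 1–3, let $\pi p\ge\beta$ be valid for $\mathcal F$ but not for $\mathcal R$. Then*

$$
\lim_{D\to\infty}\frac{\ln N_D}{D}=\rho,\qquad\text{where}\quad\rho=\sup\{\rho(\mu)\mid\mathbb E_\mu\pi p<\beta\}>0 .
$$

*Proof.* *Positivity.* For the distribution of Lemma 1, every product distribution with first marginal $\mu$ has negative expected regret. The minimum defining $\rho(\mu)$ is attained, so it is positive.

*Lower bound.* Fix $\mu$ with $\mathbb E_\mu\pi p<\beta$, and choose types $\mu_D\to\mu$. For large $D$, every word of type $\mu_D$ violates $(\pi,\beta)^D$. If $\Delta_{\mathbf u}(\mathbf p)>0$ for such a word, the joint type of $\mathbf p$ and $\mathbf u$ has mutual information at least $\rho(\mu_D)$. By (1), one vector $\mathbf u$ excludes at most a fraction $e^{-D\rho(\mu_D)+O(\log D)}$ of these words. Hence

$$
\ln N_D\ge D\rho(\mu_D)-O(\log D).
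$$

Every limit point of minimizers for $\mu_D$ is feasible for $\mu$, so $\liminf\rho(\mu_D)\ge\rho(\mu)$.

*Upper bound.* It suffices to exclude the violating points of $V^D$. Indeed, moving each component to a $\pi$-minimal vertex of its piece preserves the violation and all regrets.

Fix a type $\mu$ with $\mathbb E_\mu\pi p<\beta$, and let $J$ attain $\rho(\mu)$. Round its entries down to multiples of $1/D$. For each $p$, assign the remaining mass to an optimal response, which maximizes $\Delta_u(p)$. This gives a joint type $J'$ with first marginal $\mu$ and nonnegative expected regret. By uniform continuity, $\mathrm I(J')\le\rho+o(1)$, uniformly in $\mu$.

Sample vectors independently and uniformly among those whose type is the second marginal of $J'$. By (1) and a union bound over at most $|V|^D$ words, some sample of size $e^{D\,\mathrm I(J')+O(\log D)}$ contains, for every $\mathbf p$ of type $\mu$, a vector $\mathbf u$ having joint type $J'$ with it. Then $\Delta_{\mathbf u}(\mathbf p)\ge0$.

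Take the union of these samples over all types. Add every vector obtained from a member by changing one copy. The resulting set has size at most $e^{(\rho+o(1))D}$.

It remains to treat the case $\Delta_{\mathbf u}(\mathbf p)=0$. A violating point $\mathbf p$ is not in $\mathcal F^D$, so $\sum_i\max_{u}\Delta_u(p^i)>0$. Some $u^i$ therefore fails to attain its maximum. Replacing it by a maximizer makes the total regret positive. ∎

**Example.** In the example of Section 3.1, take the inequality $v\le\tau$ with $0\le\tau<\frac12$. The rate-distortion function of a binary source gives

$$
\rho=\ln2+\tau\ln\tau+(1-\tau)\ln(1-\tau).
$$

Two follower solutions prove $\sum_iv^i\le D/2$, while every fixed $\tau<\frac12$ requires exponentially many.

### 5.2 Improving Directions

**Assumptions.**

- $I$ is pure integer, with integer data and no auxiliary variables.
- $\pi p\ge\beta$ is valid for $\mathcal F$ but not for $\mathcal R$.

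We consider branch-and-cut proofs that may branch on split disjunctions and add *MILP cuts*, meaning any inequalities satisfied by the integer points of the current relaxation. Bilevel cuts are as defined by Tahernejad and Ralphs (2025). A *solution step* is one of the following:

- an ISIC, or a Benders binary cut whose big-$M$ is computed over $\mathcal S$;
- an integer no-good cut, a generalized no-good cut, or a hypercube intersection cut;
- the exact solution of the problem with the linking variables fixed.

**Corollary 2.** *Under the stated assumptions, the following hold, with $\rho>0$ as in Theorem 4.*

1. *Every proof of $(\pi,\beta)^D$ for $I^D$ by branching, MILP cuts and solution steps uses at least $e^{(\rho-o(1))D}$ solution steps.*
2. *There is a proof with $O(D)$ IDICs and MILP cuts and no branching.*
3. *For a reformulation of $I^D$ of polynomial size, the bound in (1) holds for the total number of solution steps and IDICs.*

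*Proof.* (1) Every point of $\mathcal S^D$ that violates the inequality is bilevel infeasible. Branching and MILP cuts preserve it in some node, so a solution step must remove it. An ISIC or Benders binary cut from $\mathbf u$ removes only integer points with $\Delta_{\mathbf u}>0$. Each other step removes points with a single value of the linking variables. The infeasible ones among them all have positive regret with respect to an optimal response to that value. At least $N_D$ steps are therefore needed.

(2) In $I$, alternately pass to the integer hull of the current relaxation and remove an infeasible vertex by an IDIC. Since $\mathcal S$ is finite, this reaches $\operatorname{conv}(\mathcal F)$ with finitely many cuts. As in Tahernejad and Ralphs, omit from each bilevel-free set the constraints that the direction does not tighten. A direction supported on one copy then gives the same cut in $I^D$. Repeat the derivation in each copy.

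(3) Let $\sigma$ be an integer linear function that is injective on $U^D$, such as a positional encoding. Add auxiliary variables for the binary digits of $\mathbf u$ and for their pairwise products. Then $\sigma(\mathbf u)^2$ is an affine function of the follower's variables.

A fixed direction changes $\sigma$ and $\sigma^2$ by constants $a$ and $a'$. Wherever it is feasible and improving, we have $a\neq0$ and $a'=2a\,\sigma(\mathbf u)+a^2$. This determines $\mathbf u$. All integer points that the direction removes are thus improved to one and the same follower solution, and the count in (1) applies. ∎

**Example.** In the instance of Moore and Bard (1990), $x=1$ forces $y=2$ and $x=8$ forces $y=1$, so no response is safe. For the leader's objective, $z_{\mathcal R}=-42$ and $z_{\mathcal F}=-22$. On $D$ copies, proving any fixed bound in $(-42,-22]$ per copy takes exponentially many solution steps. Linearly many IDICs and MILP cuts prove optimality.

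## 6 Conclusions

Under Assumptions 1–3, the closure of the averaged Benders cuts divides the valid inequalities of every instance into two kinds. Sums of the first kind need a bounded number of follower solutions in every reformulation. Sums of the second kind need exponentially many, at a rate we have determined. Unless the polynomial hierarchy collapses, no other use of an MILP oracle gives short proofs of them in all reformulations.

The results suggest two directions for solvers. One is to generate averaged Benders cuts when the follower has continuous variables, for which Theorem 1 is a complexity bound and not yet a practical method. The other is to exploit the explicit description of the follower's problem, as IDICs do. It remains open whether $\rho$ is the correct exponent for arbitrary proof systems on reformulations, under a suitable complexity assumption.
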